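# An exact criterion for continuity of solution maps of quasivariational inequalities with polyhedral constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a finite-dimensional parametric quasivariational inequality with polyhedral constraints, modelled on the elastic traffic problem treated by Anh and Khanh. The operator and the demand map are only assumed continuous, and an infeasible demand is replaced by the nearest feasible one. The parameters include the constraint bounds and an additive shift of the demand. We prove that the solution map is continuous on the whole parameter space if and only if the data satisfy a sign condition of pseudomonotonicity type. The condition is local, allows multiple solutions, and forces every solution set to be a locally connected continuum. If all additive perturbations of the operator are also admitted, continuity is equivalent to uniqueness. For traffic networks with nondecreasing separable costs, we find the exact threshold for the $\ell_1$-Lipschitz constant of the demand below which continuity always holds. It depends only on the network, and it either equals $1$ or is at most $1/3$.

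**Keywords** Parametric quasivariational inequalities · Solution maps · Lower semicontinuity · Continuity · Generalized pseudomonotonicity · Connectedness · Elastic traffic networks

**Mathematics Subject Classification** 90C31 · 49J40 · 49K40 · 90B20

## 1 Introduction

The following data are fixed in what follows. Let $B$ be a $q\times n$ matrix with trivial kernel and $\phi$ an $l\times n$ matrix. Let $J$ be a product of $q$ real intervals such that $A=\{x\in\mathbb R^n\mid Bx\in J\}$ is nonempty. Let $\Theta$ be a metric space, and let $T:A\times\Theta\to\mathbb R^n$ and $g:A\times\Theta\to\mathbb R^l$ be continuous. The parameter space $\Lambda$ consists of all $\lambda=(\gamma,\Gamma,c,\theta)\in J\times J\times\mathbb R^l\times\Theta$ for which the polytope

$$P=P_\lambda=\{x\mid \gamma\le Bx\le\Gamma\}\subseteq A$$

is nonempty. With $\Pi$ denoting the Euclidean projection, put

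$$K(x,\lambda)=\{y\in P\mid \phi y=\Pi_{\phi P}(g(x,\theta)+c)\}.$$

We consider the problem

(QVI) Find $\bar x\in K(\bar x,\lambda)$ with $\langle T(\bar x,\theta),y-\bar x\rangle\ge0$ for every $y\in K(\bar x,\lambda)$,

and denote its solution set by $S(\lambda)$.

When $B$ is the identity and $\phi$ is an O/D pair-path incidence matrix, this is the traffic problem of Anh and Khanh [4, Sect. 5.2], with capacities $\gamma,\Gamma$ and flow-dependent demand $g+c$. The projection acts only when the capacities cannot accommodate the demand. When $\phi=0$, (QVI) is the variational inequality over $P$. Scalar quasiequilibrium problems with the constraint map $K$ are also covered, provided the bifunction vanishes on the diagonal and is convex and differentiable in its second variable, with a jointly continuous gradient. One takes for $T$ this gradient on the diagonal.

In [4], lower semicontinuity is obtained in two ways. Theorem 3.1 there needs a solution satisfying all the inequalities strictly, which a quasivariational inequality never has. Theorems 4.1 and 4.2 there use generalized monotonicity, under hypotheses that make the reference solution set a singleton. This leads to our question: *how much monotonicity, and how much uniqueness, does continuity itself require?*

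The closest earlier answer is due to Robinson [21]. He showed that, among monotone affine operators, cocoercivity characterizes Lipschitz dependence of the solution sets on moving polyhedral constraints. For affine problems over a fixed polyhedron, Lipschitz behaviour under all additive perturbations of the operator implies uniqueness [8,12]. Locally unique solutions over perturbed polyhedra are studied in [19], and continuous selections in [14]. For general quasiequilibrium problems, Hausdorff continuity has been characterized through gap functions [3], but the condition involves the unknown solution sets.

Our criterion involves only the data. It applies to nonlinear and nonmonotone operators, to each fixed pair of constraint matrices, and to constraints that depend on the solution. Its necessity part concerns continuity on all of $\Lambda$, and uses perturbations of both the bounds and the shift $c$.

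The paper is arranged as follows. Section 2 treats existence and upper semicontinuity by means of an auxiliary problem. Section 3 contains the criterion for lower semicontinuity. Section 4 shows that the criterion is local and derives its consequences for connectedness and uniqueness. Section 5 deals with box constraints and traffic networks, where we determine how elastic the demand may be.

We end this section with notation. Put $G(x,\theta)=\phi x-g(x,\theta)$. For vectors of equal length, write $w\sqsubseteq v$ if $w_iv_i>0$ whenever $w_i\ne0$. Define

$$C(v)=\{w\in\mathbb R^n\mid Bw\sqsubseteq Bv\},\qquad C_0(v)=C(v)\cap\ker\phi .$$

The cone of feasible directions of $P$ at $x\in P$ is

$$D_P(x)=\{w\mid (Bw)_i\ge0\text{ if }(Bx)_i=\gamma_i,\ \ (Bw)_i\le0\text{ if }(Bx)_i=\Gamma_i\}.$$

The following facts are immediate.

(C1) There are finitely many cones $C(v)$, and they are closed and convex. If $w\in C(v)\setminus\{0\}$, then $C(w)\subseteq C(v)$ and $\langle Bv,Bw\rangle>0$.

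(C2) If $x,y\in P$, then $C(y-x)\subseteq D_P(x)$ and $-C(y-x)\subseteq D_P(y)$.

(C3) If $\lambda_k\to\lambda$, $x_k\in P_{\lambda_k}$ and $x_k\to x$, then $x\in P_\lambda$, and $D_{P_\lambda}(x)\subseteq D_{P_{\lambda_k}}(x_k)$ for large $k$.

We also use a standard consequence of Hoffman's error bound [16].

(C4) If $\lambda_k\to\lambda$ in $\Lambda$ and $x\in P_\lambda$, there are $z_k\in P_{\lambda_k}$ with $z_k\to x$.

Upper and lower semicontinuity (usc, lsc) and continuity of set-valued maps are understood as in [4].

## 2 Upper semicontinuity of solution maps

We first express (QVI) through feasible directions.

**Lemma 2.1** *A point $x\in P$ belongs to $S(\lambda)$ if and only if*

$$\langle G(x,\theta)-c,\phi w\rangle\ge0\ \ \forall w\in D_P(x),\qquad \langle T(x,\theta),w\rangle\ge0\ \ \forall w\in D_P(x)\cap\ker\phi .$$

*Proof* The first condition says that $\phi x=\Pi_{\phi P}(g(x,\theta)+c)$, that is, $x\in K(x,\lambda)$. In that case $K(x,\lambda)=P\cap(x+\ker\phi)$, whose cone of feasible directions at $x$ is $D_P(x)\cap\ker\phi$. □

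For $z\in P$ and $\delta>0$ we use a two-scale form of Tikhonov regularization,

$$\Phi(y)=\phi^{\top}(G(y,\theta)-c)+\delta\,T(y,\theta)+\delta^2B^{\top}B(y-z).$$

Let $R(\lambda,z,\delta)$ be the set of $y\in P$ such that $\langle\Phi(y),w\rangle\ge0$ for all $w\in D_P(y)$. This is the fixed-point set of $y\mapsto\Pi_P(y-\Phi(y))$, so it is nonempty by Brouwer's theorem.

**Lemma 2.2** *Let $\lambda_k\to\lambda$, $z_k\in P_{\lambda_k}$, $\delta_k\to0^+$ and $y_k\in R(\lambda_k,z_k,\delta_k)$. Then $\{y_k\}$ is bounded and its cluster points lie in $S(\lambda)$.*

*Proof* The sets $P_{\lambda_k}$ are uniformly bounded because $B$ is injective. Let $y_k\to y$ along a subsequence and let $w\in D_P(y)$. By (C3), for large $k$,

$$\langle G(y_k,\theta_k)-c_k,\phi w\rangle+\delta_k\langle T(y_k,\theta_k),w\rangle+\delta_k^2\langle B(y_k-z_k),Bw\rangle\ge0 .$$

In the limit we get the first condition of Lemma 2.1. If $\phi w=0$, dividing by $\delta_k$ before taking the limit gives the second. □

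**Theorem 2.1** *The map $S$ is usc on $\Lambda$ and has nonempty compact values.*

*Proof* Lemma 2.2 with $\lambda_k=\lambda$ gives nonemptiness. The graph of $S$ is closed by Lemma 2.1 and (C3), and $S$ is locally bounded. □

## 3 Lower semicontinuity of solution maps

The following configuration turns out to be the only obstruction to lower semicontinuity.

**Definition 3.1** A pair $(x,y)$ of distinct points of $A$ is a *reversal at* $\theta\in\Theta$ if

(R1) $\langle G(y,\theta)-G(x,\theta),\phi w\rangle\le0$ for all $w\in C(y-x)$;

(R2) $\langle T(x,\theta),w\rangle\ge0$ for all $w\in C_0(y-x)$;

(R3) there is a sequence $(y_k,\theta_k)\to(y,\theta)$ in $A\times\Theta$ such that $\langle T(y_k,\theta_k),w\rangle<0$ for all $k$ and all $w\in C_0(y-x)\setminus\{0\}$.

If $C_0(y-x)=\{0\}$, then (R2) and (R3) hold vacuously.

Classical pseudomonotonicity forbids $\langle T(x),y-x\rangle\ge0>\langle T(y),y-x\rangle$. In Definition 3.1 the single direction $y-x$ is replaced by a cone determined by the constraints, and the strict inequality need only hold arbitrarily near $y$.

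**Theorem 3.1**

(i) *If there is no reversal at $\theta$, then $S$ is lsc at every point $(\gamma,\Gamma,c,\theta)\in\Lambda$.*

(ii) *If $S$ is lsc on $\Lambda$, then there is no reversal at any $\theta\in\Theta$.*

By Lemma 2.1 and (C2),

$$\text{any two distinct points of }S(\lambda)\text{ satisfy (R1) and (R2).}\tag{1}$$

The auxiliary problem supplies (R3).

**Lemma 3.1** *In the setting of Lemma 2.2, suppose that $z_k\to x\in S(\lambda)$ and that there is no reversal at $\theta$. Then $y_k\to x$.*

*Proof* Otherwise we may assume that $y_k\to y\ne x$ and, by (C1), that $C(y_k-z_k)$ is a fixed cone $C$. Then $y-x\in C$, so $C(y-x)\subseteq C$. Lemma 2.2 gives $y\in S(\lambda)$, so (R1) and (R2) hold by (1).

Let $w\in C_0(y-x)\setminus\{0\}$. By (C2), $-w$ is a feasible direction of $P_{\lambda_k}$ at $y_k$. Since $\phi w=0$, the definition of $R$ yields

$$\langle T(y_k,\theta_k),w\rangle\le-\delta_k\langle B(y_k-z_k),Bw\rangle<0 .$$

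Thus $(x,y)$ is a reversal at $\theta$, a contradiction. □

*Proof of Theorem 3.1* (i) Let $\lambda_k\to\lambda$ and $x\in S(\lambda)$, and take $z_k\to x$ as in (C4). For each $k$, Lemma 2.2 applied with the fixed parameter $\lambda_k$ gives $\delta_k<1/k$ and $y_k\in R(\lambda_k,z_k,\delta_k)$ with $\operatorname{dist}(y_k,S(\lambda_k))<1/k$. By Lemma 3.1, $y_k\to x$. Hence $\operatorname{dist}(x,S(\lambda_k))\to0$.

(ii) For $u,u'\in A$, let $P[u,u']$ be the polytope with the componentwise bounds $\gamma=\min(Bu,Bu')$ and $\Gamma=\max(Bu,Bu')$. These bounds lie in $J$. Write $S[u,u';c,\theta]$ for the corresponding solution set. The cone of feasible directions of $P[u,u']$ at $u$ is exactly $C(u'-u)$. For $z\in P[u,u']$, both $z-u$ and $u'-z$ lie in this cone.

Suppose that reversals exist. Among all reversals at all points of $\Theta$, choose one, $(x,y)$ at $\theta$, for which $I=\operatorname{supp}B(y-x)$ has the least cardinality. Put $C=C(y-x)$ and $C_0=C_0(y-x)$, and take $(y_k,\theta_k)$ from (R3).

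*Step 1: choice of the shifts.* If $C_0\ne\{0\}$, put $\eta=0$. If $C_0=\{0\}$, the image under $\phi$ of the compact convex set $\{w\in C\mid\langle B(y-x),Bw\rangle=1\}$ misses the origin. We then choose $\eta$ with $\langle\eta,\phi w\rangle>0$ on $C\setminus\{0\}$. Set

$$c=G(x,\theta),\qquad c_k=c+G(y_k,\theta_k)-G(y,\theta)+\eta/k .$$

Then $c_k\to c$, and (R1) gives

$$\langle G(y_k,\theta_k)-c_k,\phi w\rangle\le-\langle\eta,\phi w\rangle/k\le0\quad\forall w\in C.\tag{2}$$

Let $Z_k$ be the relatively closed set of all $z\in A$ such that

$$\langle G(z,\theta_k)-c_k,\phi w\rangle\ge0\ \ \forall w\in C,\qquad\langle T(z,\theta_k),w\rangle\ge0\ \ \forall w\in C_0.\tag{3}$$

We have $y_k\notin Z_k$. This follows from (R3) if $C_0\neq\{0\}$, and from (2) otherwise.

*Step 2: a point of $Z_k$ near $x$.* Choose $\varepsilon_k\to0^+$ with $\|y_k-y\|/\varepsilon_k\to0$, and put

$$x_k=y_k-(1-\varepsilon_k)(y-x)=x+\varepsilon_k(y-x)+(y_k-y).$$

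For $i\notin I$ we have $(Bx_k)_i=(By_k)_i$. For $i\in I$ and large $k$, the number $(Bx_k)_i$ lies between $(Bx)_i$ and $(By)_i$. So, for large $k$, $x_k\in A$ and $C(y_k-x_k)=C$.

By (R2) and Lemma 2.1, $x\in S[x,y;c,\theta]$. Lower semicontinuity gives $z_k\in S[x_k,y_k;c_k,\theta_k]$ with $z_k\to x$. For large $k$ the vectors $B(y_k-z_k)$ and $B(y-x)$ have the same signs. Then $C$ consists of feasible directions at $z_k$ by (C2), and Lemma 2.1 gives $z_k\in Z_k$. Fix such a $k$.

*Step 3: moving this point towards $y_k$.* The linear function $\psi(u)=\langle B(y-x),Bu\rangle$ is positive on $C\setminus\{0\}$. Let $z$ maximize $\psi$ on the nonempty compact set $Z_k\cap P[x_k,y_k]$. Then $y_k-z\in C\setminus\{0\}$.

Suppose that $\operatorname{supp}B(y_k-z)=I$. Then $C(y_k-z)=C$, and (3) says that $z\in S[z,y_k;c_k,\theta_k]$. Put $z^t=z+t(y_k-z)$. By lower semicontinuity, for small $t>0$ there is $z'\in S[z^t,y_k;c_k,\theta_k]$ so close to $z$ that $C(y_k-z')=C$. As in Step 2, $z'\in Z_k$. Moreover $z'\in P[z^t,y_k]\subseteq P[x_k,y_k]$ and

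$$\psi(z')\ge\psi(z^t)>\psi(z).$$

This contradicts the choice of $z$.

Hence $\operatorname{supp}B(y_k-z)$ is a proper subset of $I$. But $(z,y_k)$ is a reversal at $\theta_k$. Indeed, $C(y_k-z)\subseteq C$, so (R1) and (R2) follow from (2) and (3), and (R3) holds with the constant sequence $(y_k,\theta_k)$. This contradicts the minimality of $I$. □

In the next two examples $B$ is the identity, $\phi=0$ and $\Theta$ is a point. The first shows that (R3) cannot be replaced by the strict inequality at $y$ itself, and that monotonicity does not suffice for continuity.

*Example 3.1* Let $A=\mathbb R\times[1,2]$ and let $T(x)=(2x_1/x_2,\,-x_1^2/x_2^2)$, the gradient of the convex function $x_1^2/x_2$. By monotonicity, no pair satisfies both (R2) and the strict inequality at $y$. However, $x=(0,1)$ and $y=(0,2)$ form a reversal, with $y_k=(1/k,2)$. Accordingly, the solution set on $\{\varepsilon\}\times[1,2]$ is the whole segment for $\varepsilon=0$ and is $\{(\varepsilon,2)\}$ otherwise.

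The second example shows that (R3) cannot be replaced by the weak inequality at $y$ either.

*Example 3.2* Let $A=\mathbb R^2$ and $T(x)=(x_1-\sin x_2,0)$. Every pair with $x_1=y_1$ satisfies (R2) and the weak inequality at $y$. Yet there is no reversal. If $y_2\ne x_2$, then (R3) fails for $w=(0,y_2-x_2)$. If $y_2=x_2$, then (R2) gives $\langle T(y),y-x\rangle>0$, and (R3) fails again. So $S$ is continuous. On large boxes its values are arcs of the curve $x_1=\sin x_2$. The points $(0,-\pi/2)$ and $(1/2,\pi/2)$ show that $T$ is not quasimonotone.

## 4 Continuity of solution maps

We now combine the two preceding sections and show that only pairs of nearby points have to be tested.

**Theorem 4.1** *The following assertions are equivalent.*

(a) *$S$ is continuous on $\Lambda$.*

(b) *$S$ is lsc on $\Lambda$.*

(c) *There is no reversal at any $\theta\in\Theta$.*

(d) *For each $\theta\in\Theta$, every point of $A$ has a neighborhood containing no reversal at $\theta$.*

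*Proof* Theorems 2.1 and 3.1 show that (a), (b) and (c) are equivalent, and (c) implies (d).

Assume (d). Let $\lambda_k\to\lambda$ and $x\in S(\lambda)$. Choose $r>0$ such that $A'=\{u\in A\mid\|B(u-x)\|_\infty\le r\}$ contains no reversal at $\theta$. The data restricted to $A'$ form a problem of the same type, without reversals at $\theta$.

Let $\mathbf 1$ be the vector of ones. Define $\lambda'$ and $\lambda_k'$ by replacing the lower bounds by their maxima with $Bx-r\mathbf 1$, and the upper bounds by their minima with $Bx+r\mathbf 1$. By (C4), these are admissible parameters of the restricted problem for large $k$. The added bounds are inactive near $x$. By Lemma 2.1 they therefore do not change the solutions near $x$. Theorem 3.1(i) gives $x_k\in S(\lambda_k')$ with $x_k\to x$, and then $x_k\in S(\lambda_k)$ for large $k$. This proves (b). □

Since $S$ is compact-valued, (a) is also equivalent to Hausdorff continuity. By Example 3.2, it implies neither uniqueness nor convexity of the solution sets. It does restrict their topology.

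**Theorem 4.2** *If $S$ is lsc on $\Lambda$, then every $S(\lambda)$ is compact, connected and locally connected, and hence arcwise connected. In particular, an isolated solution is the only solution.*

*Proof* We use Browder's theorem [5]: if $P\subset\mathbb R^n$ is nonempty, compact and convex and $h:[0,1]\times P\to P$ is continuous, then some component of $\{(t,y)\mid h(t,y)=y\}$ meets both $\{0\}\times P$ and $\{1\}\times P$.

Let $x,x'\in S(\lambda)$ and $z(t)=(1-t)x+tx'$. For each $\delta>0$, Browder's theorem yields a compact connected set

$$N_\delta\subseteq\bigcup_{t\in[0,1]}R(\lambda,z(t),\delta)$$

meeting both $R(\lambda,x,\delta)$ and $R(\lambda,x',\delta)$. Along some sequence $\delta_k\to0^+$, these sets converge in the Hausdorff metric to a compact connected set $N$. Lemma 2.2 gives $N\subseteq S(\lambda)$. There are no reversals by Theorem 3.1(ii), so Lemma 3.1 gives $x,x'\in N$. Thus $S(\lambda)$ is connected.

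Let $\varepsilon>0$. By Lemma 3.1 there is $r>0$ such that $R(\lambda,z,\delta)$ lies in the closed $\varepsilon$-ball about $x$ whenever $z\in P$, $\|z-x\|<r$ and $\delta<r$. If $\|x'-x\|<r$, the set $N$ therefore lies in that ball. It follows that the components of relatively open subsets of $S(\lambda)$ are relatively open, which is local connectedness. □

The uniqueness implicit in [4, Theorems 4.1 and 4.2] becomes unavoidable when arbitrary constants may be added to $T$. Let $\widehat S(\lambda,b)$ be the solution set of (QVI) with $T$ replaced by $T+b$, where $b\in\mathbb R^n$.

**Theorem 4.3** *$\widehat S$ is lsc on $\Lambda\times\mathbb R^n$ if and only if it is single-valued.*

*Proof* Regard $(\theta,b)$ as one parameter. If $\widehat S$ is single-valued, it is continuous by Theorem 2.1.

Conversely, let $x\ne y$ belong to $\widehat S(\lambda,b)$. Then (R1) and (R2) hold by (1). Also $\langle T(y,\theta)+b,w\rangle\le0$ on $C_0(y-x)$, by Lemma 2.1 and (C2). By (C1), condition (R3) holds with $y_k=y$ and $b_k=b-B^{\top}B(y-x)/k$. So $\widehat S$ is not lsc, by Theorem 3.1(ii). □

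*Remark 4.1* Theorem 4.3 is a counterpart of the uniqueness results in [8,12]. It needs no affine or differentiable structure and allows solution-dependent constraints, but it also perturbs the bounds. The equivalence of (c) and (d) is a local-to-global statement in the spirit of Gale and Nikaido [11]. Regularization is a known route to connectedness for $P_0$-problems, see [10]. In Theorem 4.2, lower semicontinuity takes the place of such a hypothesis on the operator.

## 5 Particular cases

In this section $B$ is the identity.

### 5.1 Variational inequalities over boxes

Let $\phi=0$ and let $\Theta$ be a point. The cone $C(v)$ is generated by the vectors $v_ie_i$, so Theorem 4.1 takes the following form.

**Corollary 5.1** *The solution set of the variational inequality for $T$ over $[\gamma,\Gamma]$ is continuous in $(\gamma,\Gamma)$, over all nonempty compact boxes in $A$, if and only if the following holds. Whenever $x\neq y$ in $A$ and $T_i(x)(y_i-x_i)\ge0$ for all $i$, one has*

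$$\max_{i:\,y_i\ne x_i}T_i(y')(y_i-x_i)\ge0\quad\text{for all }y'\in A\text{ near }y .$$

For $n=1$ this condition is exactly pseudomonotonicity. For $n=2$ it is neither stronger nor weaker, by Examples 3.1 and 3.2.

### 5.2 Traffic network problems

Consider a network with $m$ admissible paths, partitioned into nonempty sets $\mathcal P_1,\dots,\mathcal P_l$ according to their O/D pairs. Let $\phi$ be the O/D pair-path incidence matrix and $\Delta$ the link-path incidence matrix, both with entries $0$ and $1$. Let $A=\mathbb R^m_+$. The projection $\Pi_{\phi P}$ truncates the $j$th demand to $[(\phi\gamma)_j,(\phi\Gamma)_j]$. The set $S(\lambda)$ consists of the equilibrium flows for the truncated demand [4, Lemma 5.2].

For flows $H,F$ put $I_j^{\pm}=\{s\in\mathcal P_j\mid\pm(F_s-H_s)>0\}$. Call $(p,s)$ a *switch* if $p\in I_j^+$ and $s\in I_j^-$ for some $j$. The vectors $e_p-e_s$ associated with the switches generate $C_0(F-H)$. Theorem 4.1 therefore gives the following.

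**Corollary 5.2** *The equilibrium map $S$ is continuous on $\Lambda$ if and only if there are no $\theta\in\Theta$ and $H\ne F$ in $A$ such that*

(i) *for each $j$, $G_j(F,\theta)\le G_j(H,\theta)$ if $I_j^+\neq\emptyset$, and $G_j(F,\theta)\ge G_j(H,\theta)$ if $I_j^-\ne\emptyset$;*

(ii) *$T_p(H,\theta)\ge T_s(H,\theta)$ for all switches $(p,s)$;*

(iii) *arbitrarily near $(F,\theta)$ there is $(F',\theta')\in A\times\Theta$ with $T_p(F',\theta')<T_s(F',\theta')$ for all switches $(p,s)$.*

We apply this to *separable costs*,

$$T_s(F)=\tau_s(F_s)+\sum_a\Delta_{as}\,t_a((\Delta F)_a),$$

where $\tau_s,t_a:\mathbb R_+\to\mathbb R_+$ are continuous, nondecreasing and independent of $\theta$. We ask how strongly the demand may react to the flow if continuity is to hold for all such costs.

**Definition 5.1** A vector $v\in\mathbb R^m\setminus\{0\}$ is *irreducible* if there is no $w\ne0$ with

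$$\phi w=0,\qquad w\sqsubseteq v,\qquad\Delta w\sqsubseteq\Delta v.\tag{4}$$

The *elasticity threshold* of the network is

$$\rho=\inf\{\|\phi v\|_1/\|v\|_1\mid v\text{ is irreducible}\}.$$

Write $Mw=(w,\Delta w,\phi w)$.

**Lemma 5.3** *One has $0<\rho\le1$. The infimum is attained at a vector $v$ with $\|v\|_1=1$ such that every $w$ with $\operatorname{supp}Mw\subseteq\operatorname{supp}Mv$ is a multiple of $v$.*

*Proof* The vectors $e_s$ are irreducible, so $\rho\le1$. For irreducible $u$, all nonzero elements of the pointed polyhedral cone $\{w\mid Mw\sqsubseteq Mu\}$ are irreducible. Both $\|w\|_1$ and $\|\phi w\|_1$ are linear on this cone, so their ratio is minimized on an extreme ray. As there are finitely many such cones, $\rho$ is attained at a generator $v$ of an extreme ray of one of them.

We have $\phi v\ne0$, since otherwise $w=v$ would satisfy (4). If $\operatorname{supp}Mw\subseteq\operatorname{supp}Mv$, then $v\pm\varepsilon w$ lie in the cone for small $\varepsilon$, so $w$ is a multiple of $v$. □

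We call $g$ *$L$-Lipschitz* if $\|g(F,\theta)-g(H,\theta)\|_1\le L\|F-H\|_1$ for all $F,H,\theta$. When $\gamma,\Gamma,\theta$ are fixed, we write $S(c)$ for $S(\lambda)$.

**Theorem 5.4**

(i) *Let the costs be separable and let $g$ be $L$-Lipschitz with $L<\rho$. Then $S$ is continuous on $\Lambda$. Moreover, for fixed $\gamma,\Gamma,\theta$, any $c_0$ and any $H\in S(c_0)$, there is a selection $\sigma(c)\in S(c)$, $c\in\mathbb R^l$, with $\sigma(c_0)=H$ and*

$$\|\sigma(c)-\sigma(c')\|_1\le\frac{\|c-c'\|_1}{\rho-L}.\tag{5}$$

(ii) *For every network and every $L\in[0,\rho]$ there are affine separable costs, an affine $L$-Lipschitz $g$ and fixed capacities with the following property. If $L<\rho$, the constant in (5) cannot be lowered. If $L=\rho$, the map $c\mapsto S(c)$ is not lsc.*

(iii) *For every network and every $L>\rho$, lower semicontinuity on $\Lambda$ fails for some affine $L$-Lipschitz $g$ and some strictly increasing affine $\tau_s,t_a$.*

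*Proof* (i) Termwise comparison shows that

$$\langle T(F)-T(H),w\rangle\ge0\quad\text{if }w\sqsubseteq F-H\text{ and }\Delta w\sqsubseteq\Delta(F-H).\tag{6}$$

Suppose that $(H,F)$ is a reversal at $\theta$, and put $u=F-H$. Condition (i) of Corollary 5.2 gives $|(\phi u)_j|\le|g_j(F,\theta)-g_j(H,\theta)|$ for each $j$. Hence $\|\phi u\|_1<\rho\|u\|_1$, and some $w\ne0$ satisfies (4) with $u$ in place of $v$. The two sign relations in (4) persist when $u$ is slightly perturbed. By (6) and (R2), for all $F'\in A$ near $F$,

$$\langle T(F'),w\rangle\ge\langle T(H),w\rangle\ge0 .$$

This contradicts (R3). Thus $S$ is continuous by Theorem 4.1.

Now fix $H\in S(c_0)$. For $\varepsilon>0$ let $S_\varepsilon$ be the solution map for the operator $T_\varepsilon(F)=T(F)+\varepsilon(F-H)$. Its values are nonempty, and $H\in S_\varepsilon(c_0)$. Let $F\in S_\varepsilon(c)$ and $F'\in S_\varepsilon(c')$, with $u=F'-F\ne0$. If some $w\neq0$ satisfied (4) for $u$, then Lemma 2.1, (C2) and (6) would give

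$$0\ge\langle T_\varepsilon(F')-T_\varepsilon(F),w\rangle\ge\varepsilon\langle u,w\rangle>0 .$$

So $u$ is irreducible. Truncation is nonexpansive in each coordinate, whence

$$\rho\|u\|_1\le\|\phi u\|_1\le L\|u\|_1+\|c-c'\|_1 .$$

Therefore $S_\varepsilon$ is single-valued and satisfies (5). By the Arzelà–Ascoli theorem, $S_{\varepsilon_k}$ converges locally uniformly for some $\varepsilon_k\to0^+$. The limit $\sigma$ satisfies (5) and $\sigma(c_0)=H$. It is a selection of $S$ by Theorem 2.1, with $\varepsilon$ treated as a parameter.

(ii) Take $v$ from Lemma 5.3. Put $H^0=2\cdot\mathbf 1$, $\gamma_s=2-|v_s|$ and $\Gamma_s=2+|v_s|$. Let $\Delta_0$ consist of the rows $a$ of $\Delta$ with $(\Delta v)_a=0$. Set $t_a(\xi)=\xi$ for these links and $t_a=0$ for the others. Choose nonnegative constants $\tau_s$ so that all path costs at $H^0$ have a common value $\kappa$. Then

$$T(F)=\kappa\mathbf 1+\Delta_0^{\top}\Delta_0(F-H^0).$$

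The demand

$$g(F)=\phi H^0+(L/\rho)\langle\operatorname{sgn}v,F-H^0\rangle\,\phi v$$

is $L$-Lipschitz, and $H^0\in S(0)$.

Let $c=\varepsilon\phi v$ with $|\varepsilon|\le1/2$, and suppose that $F\in S(c)$ and $\|F-H^0\|_1\le1/2$. Put

$$\alpha=(L/\rho)\langle\operatorname{sgn}v,F-H^0\rangle+\varepsilon .$$

Then $|\alpha|\le1$, so $H^0+\alpha v\in P$, and $\phi(H^0+\alpha v)=g(F)+c$. Thus no truncation occurs, $\phi(F-H^0)=\alpha\phi v$, and

$$0\le\langle T(F),H^0+\alpha v-F\rangle=-\|\Delta_0(F-H^0)\|^2 .$$

Together with the capacity constraints, this gives $\operatorname{supp}M(F-H^0)\subseteq\operatorname{supp}Mv$. By Lemma 5.3, $F=H^0+\alpha v$, and hence $(1-L/\rho)\alpha=\varepsilon$.

If $L=\rho$, no such $F$ exists for $\varepsilon\ne0$, so $S$ is not lsc at $0$. If $L<\rho$, then for small $\varepsilon$ the $\ell_1$-distance from $H^0$ to $S(c)$ is at least $|\varepsilon|\rho/(\rho-L)=\|c\|_1/(\rho-L)$.

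(iii) Add $\mu\xi$, with $\mu>0$, to each of the functions $\tau_s(\xi)$ and $t_a(\xi)$ in (ii). After readjusting the constants we have

$$T(F)=\kappa\mathbf 1+Q(F-H^0),\qquad Q=\Delta_0^{\top}\Delta_0+\mu(\mathrm{Id}+\Delta^{\top}\Delta).$$

Let $u$ minimize $\langle Qw,w\rangle$ subject to $\phi w=\phi v$ and $\operatorname{supp}w\subseteq\operatorname{supp}v$. Then $\langle Qu,u\rangle\le\mu(\|v\|^2+\|\Delta v\|^2)$. So, as $\mu\to0^+$, the vector $u$ stays bounded and $\Delta_0u\to0$. Lemma 5.3 gives $u\to v$. Fix $\mu$ such that $\rho/L\le\|u\|_1<2$, and define the $L$-Lipschitz demand

$$g(F)=\phi H^0+\langle\operatorname{sgn}u,F-H^0\rangle\,\phi v/\|u\|_1 .$$

Then $G(H^0+u)=G(H^0)$. For $w\in C_0(u)\setminus\{0\}$ we have $\langle T(H^0),w\rangle=0$, and $\langle Qu,w\rangle=0$ by the optimality of $u$. Hence, for small $\varepsilon>0$,

$$\langle T(H^0+u-\varepsilon Q^{-1}u),w\rangle=-\varepsilon\langle u,w\rangle<0 .$$

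So $(H^0,H^0+u)$ is a reversal, and Theorem 3.1(ii) applies. □

It remains to relate $\rho$ to the shape of the network. Let $U_a$ be the set of admissible paths that use the link $a$.

**Theorem 5.5**

(i) *One has $\rho=1$ if the following two conditions hold, and $\rho\le1/3$ otherwise.*

(N1) *If $U_a$ meets $\mathcal P_j$ without containing it, then $U_a\subseteq\mathcal P_j$.*

(N2) *Any two sets $U_a,U_b$ contained in the same $\mathcal P_j$ are disjoint or nested.*

(ii) *Every network with $m$ admissible paths has $\rho\ge m^{-(m+1)/2}$. There are networks with one O/D pair and $m$ admissible paths for which $\rho\le m^{-(1/2-o(1))m}$ as $m\to\infty$.*

*Proof* (i) If (N1) fails, choose $p\in U_a\cap\mathcal P_j$, $s\in\mathcal P_j\setminus U_a$ and $r\in U_a\setminus\mathcal P_j$. If (N2) fails, choose $p\in U_a\cap U_b$, $r\in U_a\setminus U_b$ and $s\in U_b\setminus U_a$. In both cases $v=e_r+e_s-e_p$ has $\|\phi v\|_1=1$ and $\|v\|_1=3$.

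Let $w$ satisfy (4). Since $(\Delta v)_a=0$, we have $w_r+w_p=0$. In the first case, $\phi w=0$ gives $w_r=0$ and $w_s+w_p=0$. In the second case, the link $b$ gives $w_s+w_p=0$, and $\phi w=0$ gives $w_r+w_s+w_p=0$. Either way $w=0$. So $v$ is irreducible and $\rho\le1/3$.

Now assume (N1) and (N2). If $v$ has constant sign on each $\mathcal P_j$, then $\|\phi v\|_1=\|v\|_1$. So it suffices to show that a vector $v$ taking both signs on some $\mathcal P_j$ is not irreducible. Write $v(U)=\sum_{s\in U}v_s$. Replacing $v$ by $-v$ if necessary, assume that $v(\mathcal P_j)\ge0$, and take $s\in\mathcal P_j$ with $v_s<0$.

By (N2), the nonempty sets $U_a\subseteq\mathcal P_j$, together with $\mathcal P_j$ and its singletons, form a tree under inclusion. Each member that is not a singleton is partitioned by its children. Let $U$ be the smallest member containing $s$ with $v(U)\ge0$. The child of $U$ containing $s$ has negative sum, so another child has positive sum. Descending through children with positive sums, we reach a singleton $\{p\}$.

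Every member containing $p$ but not $s$ has positive sum. Every member containing $s$ but not $p$ has negative sum. By (N1), a set $U_a$ outside the tree contains both $p$ and $s$ or neither. Hence $w=e_p-e_s$ satisfies (4).

(ii) Let $m\geq2$ and take $v$ from Lemma 5.3. The rows of $M$ that vanish on $v$ have rank $m-1$. By Cramer's rule, a nonzero multiple $v'$ of $v$ has as entries signed minors of order $m-1$ of a $0$–$1$ matrix. Hadamard's inequality gives $\|v'\|_1\le m^{(m+1)/2}$. Since $\phi v'$ is a nonzero integer vector, the lower bound follows.

For the upper bound we use the theorem of Alon and Vũ [2]: there are invertible $d\times d$ matrices $E$ with entries $0$ and $1$ whose inverses have an entry of absolute value $d^{(1/2-o(1))d}$. Take $d=m-1$, and permute the rows $E_1,\dots,E_d$ so that this entry lies in $u=E^{-1}e_1$.

Let $N$ be the $d\times m$ matrix with first row $(\mathbf 1^{\top}-E_1,\,1)$ and other rows $(E_i,0)$. The equations $Nw=0$ and $\langle\mathbf 1,w\rangle=0$ force $w=0$, because $E$ is invertible. In particular, the columns of $N$ are distinct.

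Join $d$ pairs of parallel links in series. Admit $m$ paths, where path $s$ uses the upper link of pair $i$ exactly when $N_{is}=1$. The vector $v=(u,1-\langle\mathbf 1,u\rangle)$ satisfies $Nv=0$ and $\phi v=1$. Any $w$ satisfying (4) has $Nw=0$ and $\langle\mathbf 1,w\rangle=0$, so it vanishes. Thus $v$ is irreducible and $\rho\le1/\|u\|_1$. □

For instance, parallel links have $\rho=1$, while the Braess network with its three paths violates (N2).

*Remark 5.1* Corollaries 5.6 and 5.7 of [4] force a unique equilibrium at the reference parameter, and the Hölder estimates of [1] rest on strong monotonicity. Theorem 5.4(i) needs neither, and its constants do not depend on the costs. For demands independent of the flow, continuity of the equilibrium costs is proved in [6]. Continuity of the set of equilibrium flows is known for strictly monotone link costs [18], and for affine costs with one O/D pair [22]. Cost-independent bounds on changes of link flows for one O/D pair are given in [9].

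*Remark 5.2* The comparison of two solutions along sign-compatible directions, as in (6), comes from the sensitivity and proximity arguments of [7,13,15]. For $L=0$ those arguments already lead to Lipschitz bounds in terms of subdeterminants. Theorem 5.4 gives the exact constant for each network and identifies it with the threshold for flow-dependent demands. The three-path configuration that violates (N2) is familiar from other questions on congestion games [17,20].
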